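# The Limits of Retention Calibration: Nearly Tight Bounds for Dynamic Contract and Assignment Design under Memoryless Provider Exit

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform's revenue-sharing contract and assignment rule together determine which providers stay. Liu et al. (MobiHoc 2026) choose both by maximizing one-period welfare plus a weighted retention term. They calibrate the weight on a discounted model in which exit probability is a logistic function of current net earnings. We determine how far this approach can be improved within that memoryless model, under complete information and independent exits. Let $H=1/(1-\delta)\ge2$ be the effective horizon, let $L$ be the largest participation cost times the logistic sensitivity, and let $M\asymp\min\{H,\,L+\log H\}$. Calibration can lose a factor $\Omega(H)$ against the best adaptive policy, even with zero costs and a weight retuned in every period. In contrast, a randomized policy with a constant contract, computable in time polynomial in the input size and $H$, loses only $O(M\log^6M)$ for any number of providers and task types. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficient policy loses $\Omega(M/\log^3M)$ on some instance. For bounded $L$, the best efficient ratio is therefore $(\log H)^{1+o(1)}$.

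**Keywords:** contract design, assignment, endogenous supply, approximation algorithms, hardness of approximation

## 1 Introduction

Content platforms, crowdsensing markets, and edge-computing exchanges depend on providers who leave when they earn too little. Liu et al. [11] describe such a platform by an assignment of requests to providers and a common revenue share. Their objective adds expected retention, with weight $\Lambda_2$, to immediate welfare. To justify the weight, they introduce a discounted model with memoryless exit and prove a local gradient approximation and a global lower bound (Propositions 2.1 and A.1 of [11]).

Neither statement compares the resulting decisions with the best control of that model. The only general approximation guarantee we know for it is the trivial one: maximizing first-period welfare loses at most the effective horizon $H$. We ask whether a better calibration, or any other efficient method, can do substantially better. An improved method faces three obstacles.

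The first is non-concavity. Survival is S-shaped in earnings, so spreading traffic evenly can lose every provider while concentrating it would retain some.

The second is that retention is a running commitment. A provider who misses its traffic in one period may leave for good. A rounding scheme that guards against each period separately pays a factor $H$ again.

The third is attrition. An optimal policy may start with a very large pool, let most of it leave, and pass the released traffic to the survivors. A guarantee that does not depend on the pool size must reproduce such hand-overs.

We address these obstacles with a linear program that records the traffic of providers *who go on to survive*. We replay its solution at a higher speed, which leaves spare survival probability. That slack pays for conflicts between providers and removes the dependence on the pool size.

With $M$ as in the abstract, our contributions are the following.

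- **Calibration cannot beat the trivial order.** On an instance with zero costs and two task types, every sequence of positive retention weights loses a factor of at least $H/12$ (Proposition 3.1). Repeatedly maximizing the auxiliary objective of [11] can also lose $\Omega(\min\{H,\log n\})$ with $n$ providers (Proposition 3.2).
- **A lower bound for all efficient policies.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a worst-case loss of $\Omega(M/\log^3M)$ is unavoidable (Theorem 3.3). This includes zero costs, where the one-period objective is concave in the assignment.
- **A nearly matching policy.** An efficient policy with a constant contract is within $O(M\log^6M)$ of the best policy that adapts both levers (Theorem 4.5).

All results concern complete information and the memoryless exit law. They do not cover the cumulative-wealth dynamics or the learning problem of [11]. The constants in our upper bound are large, so its improvement is asymptotic.

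## 2 Model and Problem Formulation

### 2.1 System Model

We use the primitives of [11]. There are $n$ providers $i\in\mathcal I$ and finitely many task types $u\in\mathcal U$. Each period brings $N$ requests, with type frequencies $\rho_u$. A pair $(u,i)$ has gross value $R_{ui}\ge0$ and score $s_{ui}\in[0,1]$. Provider $i$ has cost $c_i\ge0$. All data are rational and known.

An action consists of a contract $r\in\mathcal R=[r_{\min},1]\subseteq[0,1]$ and an assignment $\pi$ that divides each type among the active providers. Define

$$
G_i(\pi)=N\sum_u\rho_u\pi_{ui}R_{ui},\qquad v_{ui}(r)=\rho_u\big[(1-r)R_{ui}+\Lambda_1s_{ui}\big],
$$

where $\Lambda_1>0$. Provider $i$ contributes welfare $w_i=\sum_u\pi_{ui}v_{ui}(r)$, and $\mathcal W=\sum_iw_i$. Welfare is zero when no provider remains.

### 2.2 Retention and Discounted Welfare

Let $\mathcal I_t$ be the active pool in period $t$, with $\mathcal I_1=\mathcal I$. Given the action, active providers survive the period independently, with probabilities

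$$
p_i=\frac1{1+\exp(\kappa c_i-\kappa rG_i(\pi))},\qquad\kappa>0. \tag{1}
$$

Exit is permanent. We call $\kappa rG_i$ the provider's *pay* and $-\ln p_i$ its *hazard*.

A policy may use the whole history and may randomize. Its value is $\mathbb E\sum_{t\ge1}\delta^{t-1}\mathcal W_t$, where $\delta\in[1/2,1)$. Let $\mathrm{OPT}$ be the optimal value. A policy has *ratio* $\beta$ if its value is at least $\mathrm{OPT}/\beta$. Put

$$
H=\frac1{1-\delta},\qquad L=\kappa\max_ic_i,\qquad D=2+\lceil L\rceil+\lceil\log_2H\rceil,\qquad M=\min\{H,D\}.
$$

A policy is *efficient* if it computes its action in period $t$ in time polynomial in the input size, $H$, and $t$. No period can yield more than the largest possible first-period welfare, so myopic maximization has ratio $H$.

### 2.3 The Two Surrogates

The stationary objective and the auxiliary objective of [11] are

$$
\mathcal J=\mathcal W+\Lambda_2\sum_ip_i,\qquad \mathcal J_{\rm aux}=\sum_i\frac{w_i}{1-\delta p_i}. \tag{2}
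$$

The second is the value of repeating one action and discarding the traffic of departed providers. Reassigning that traffic can only help, so $\mathcal J_{\rm aux}\le\mathrm{OPT}$. Since $1-\delta p_i\le1/H+(1-p_i)$,

$$
\text{pay at least }\kappa c_i+\ln H\quad\Longrightarrow\quad\frac1{1-\delta p_i}\ge\frac H2. \tag{3}
$$

## 3 Lower Bounds

### 3.1 Why Calibration Is Insufficient

Call a policy *calibrated* if in each period it chooses some $\Lambda_2>0$ and plays a maximizer, or any first-order stationary point, of $\mathcal J$ on the current pool. The weight may depend arbitrarily on the instance and the history.

**Proposition 3.1 (Loss of every calibration).** *For every $H\ge2$ there is an instance with zero costs, two task types, and $O(H\log H)$ providers on which every calibrated policy has value at most $6$, while $\max\mathcal J_{\rm aux}\ge H/2$.*

Thus no choice of weight turns Proposition A.1 of [11] into an $o(H)$ approximation guarantee. Working directly with the auxiliary objective does not suffice either.

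**Proposition 3.2 (Loss of the auxiliary objective).** *For all $H\ge8$ and $n\ge3$ there is an instance with zero costs on which maximizing $\mathcal J_{\rm aux}$ over the current pool in every period has value at most $5$, while $\mathrm{OPT}=\Omega(\min\{H,\log n\})$.*

Appendix A.1 proves both propositions.

### 3.2 A Limit on Efficient Policies

**Theorem 3.3 (Hardness).** *There is an absolute constant $c_0>0$ with the following property. Fix rational $\delta\in[1/2,1)$ and $L\ge0$ for which $M$ is sufficiently large. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has ratio $c_0M/\log^3M$ on all instances with these parameters.*

Appendix A.2 gives the proof. A provider needs pay about $L+\ln H$ to last for the horizon, and each lost unit of pay multiplies its exit odds by $e$. Long-term retention can therefore require almost all of a specific bundle of traffic, even when participation is free.

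## 4 A Nearly Optimal Policy

If $D>H$, the myopic policy already has ratio $M$. We therefore assume $D\le H$ and set

$$
K=\lceil\log_2H\rceil,\qquad T=2^K,\qquad g=\lceil\log_2D\rceil+7,\qquad\theta=\frac1{3000g^4D}.
$$

Let $C$ be the least power of two that is at least $12000g$. Note that $2^g\ge128D$, that $1+\ln K\le g$, and that $L+\ln T\le D-2$.

### 4.1 A Linear-Programming Benchmark

Cover $\mathcal R$ by its intersections with the intervals $[1-2^{1-j},1-2^{-j}]$ for $1\le j<g$, and with $[1-2^{1-g},1]$. Call the nonempty intersections *bands*. The *operating contract* of a band $[r^-,r^+]$ is $r=r^-$ for the last band and $r=r^+$ otherwise. In either case,

$$
v_{ui}(r)\ge v_{ui}(r^-)/2,\qquad r\ge(1-1/D)\,r^+. \tag{4}
$$

Fix a band, and write $a_{ui}=\kappa r^+N\rho_uR_{ui}$ and $L_i=\kappa c_i$. A *bundle* is a vector $b\in[0,1]^{\mathcal U}$ of traffic shares. Its hazard for provider $i$ at contract $r^+$ is the convex function

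$$
\ell_i(b)=\ln\big(1+e^{L_i-a_i\cdot b}\big).
$$

The program has *steps* $\tau=1,\dots,T$, which we distinguish from real periods. Its variables are survival probabilities $y_{i,\tau}$, expected traffic $z_{ui,\tau}$, and expected traffic $f_{ui,\tau}$ counted only when the provider reaches the next step. For each integer $|j|\le D$, fix a rational $\gamma_j\in[e^j/2,e^j]$. The program is

$$
\begin{aligned}
\max\quad&\textstyle\sum_\tau V_\tau,\quad\text{where }V_\tau=\sum_{u,i}v_{ui}(r^-)z_{ui,\tau},\\
\text{s.t.}\quad&1\ge y_{i,1}\ge\dots\ge y_{i,T+1}\ge0,\\
&0\le z_{ui,\tau}\le y_{i,\tau},\qquad 0\le f_{ui,\tau}\le y_{i,\tau+1},\\
&\textstyle\sum_iz_{ui,\tau}\le1,\qquad\sum_if_{ui,\tau}\le1,\\
&\gamma_j\big[(1+L_i-j)\,y_{i,\tau+1}-a_i\cdot f_{i,\tau}\big]\le y_{i,\tau}-y_{i,\tau+1}.
\end{aligned} \tag{5}
$$

The last constraints are tangents to the exit *odds*. The odds are convex in traffic even though the exit probability is not.

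**Lemma 4.1 (Benchmark).** *For some band, the optimum of (5) is at least $\mathrm{OPT}/(2g)$. From any feasible solution, one can compute bundles $b_{i,\tau}$, whenever $y_{i,\tau+1}>0$, such that*

$$
a_i\cdot b_{i,\tau}\le D,\qquad y_{i,\tau+1}b_{i,\tau}\le f_{i,\tau},\qquad \ell_i(b_{i,\tau})\le3\ln\frac{y_{i,\tau}}{y_{i,\tau+1}}+\frac1T. \tag{6}
$$

Appendix A.3 contains the proof. From now on, fix the band with the largest optimum and an optimal solution for it.

### 4.2 Reservation Schedules

We replay the solution $C$ times faster. For $\log_2C\le k<K$, *epoch* $k$ consists of the steps $P_k=[2^k,2^{k+1})$ and the real periods $Q_k=[2^k/C,2^{k+1}/C)$. Fix a provider and suppress its index.

**Targets.** Put $Y_m=y_{2^m}$ for $\log_2C\le m\le K$. For each range $(2^{-j-1},2^{-j}]$ that contains some $Y_m$, keep the largest such $m$ and call it a *target*. Whenever $Y_{m'}>0$, some target $m\ge m'$ has $Y_m\ge Y_{m'}/2$. Distinct targets lie in distinct ranges, so

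$$
\sum_{\text{targets }m:\ Y_m\le q}\sqrt{Y_m/q}\le5\qquad\text{for every }q>0. \tag{7}
$$

The schedule for target $m$ covers the epochs $k<m$, that is, the periods $t<2^m/C$. For each such period it specifies a claimed bundle $B_t$, a tolerance $\xi_t$ for lost pay, and a planned hazard $\eta_t$.

For $0\le\tau<2^m$, define the *depth*

$$
\lambda_\tau=1+\log_2(y_{\tau+1}/Y_m).
$$

It is nonincreasing and at least $1$. An epoch is *deep* if $\lambda_\tau\ge2^g$ throughout the first half of $P_k$, and *shallow* otherwise. Deep epochs precede shallow ones. For an interval $J$ of steps, let $b_J$ be the average of $b_\tau$ over $J$.

**Deep epochs.** Split the first half of $P_k$ into consecutive intervals of length $C/2$, and match them in order to the periods of $Q_k$. If $J^t$ is matched to $t$, set

$$
B_t=b_{J^t},\qquad\xi_t=1,\qquad\eta_t=8\,\ell(B_t).
$$

**Shallow epochs.** Every depth in the second half of $P_k$ is below $2^g$. Hence some *level* $l\in\{0,\dots,g-1\}$ has an interval of at least $2^{k-1}/g$ steps there with depths in $[2^l,2^{l+1})$. Delete the first step of this interval and call the rest $J_k$. Then $|J_k|\ge2^k/(4g)$.

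The chosen levels are nonincreasing in $k$. Let $d$ be the number of later epochs of this schedule with the same level. For every $t\in Q_k$, set

$$
B_t=\operatorname{avg}\big\{b_{J_{k'}}:k+\lceil d/2\rceil\le k'\le k+d\big\},\qquad\xi_t=1+\frac d8,\qquad\eta_t=100g\,2^{\,l-k-d/4}.
$$

These bundles were meant to sustain the provider through much longer epochs, which is why the tolerance can grow with $d$.

A step is a *source* of $B_t$ if its bundle enters the average that defines $B_t$. Let $A_t=\sum_{t'\ge t}\eta_{t'}$ be the planned hazard remaining in the schedule.

**Lemma 4.2 (Schedules).** *Every schedule has the following properties.*

*(a) Suppose the provider receives at least a bundle $B'\le B_t$ with $a\cdot(B_t-B')\le\xi_t$. Then its hazard at the operating contract is at most $\eta_t$.*

*(b) Every source $\tau$ of $B_t$ satisfies*

$$
Y_me^{A_t}\le2\,y_{\tau+1}\sqrt{Y_m/y_{\tau+1}}. \tag{8}
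$$

*In deep epochs, (8) remains true with its right side divided by $T$.*

Appendix A.4 proves the lemma.

### 4.3 The Reservation Algorithm

> **Algorithm 1: Accelerated Reservation**
>
> 1. Solve (5) for every band and keep the best solution. Use that band's operating contract $r$ in all periods.
> 2. Independently for each provider, *enroll* it with target $m$ with probability $\theta Y_me^{A_1}$. With the remaining probability, do not enroll it.
> 3. In each period $t$:
>    1. Record a claim $B_t$ for every enrolled provider whose schedule covers $t$, even if it has left.
>    2. For each type, let $X^{\rm d}$ and $X^{\rm s}$ be the total deep and shallow claims. Grant the fraction $1/\max\{1,X^{\rm d}\}$ of each deep claim and the fraction $(1-X^{\rm d})_+/\max\{1,X^{\rm s}\}$ of each shallow claim.
>    3. Give active claimants their grants. Give the rest of type $u$ to an active provider with the largest $v_{ui}(r)$.
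>    4. Permanently mark a claimant as *shorted* if $a_i\cdot(B_t-\text{grant})>\xi_t$.
>    5. An unshorted claimant stays enrolled if it survives and passes an independent coin with success probability $e^{-\eta_t}/p_i$. A shorted claimant stays enrolled if it passes an independent coin with success probability $e^{-\eta_t}$.

The algorithm is well defined. By (8), $Y_me^{A_1}\le2\sqrt{Y_m}$, and this also holds for an empty schedule. By (7), the probabilities in line 2 therefore sum to at most $10\theta$. The grants on each type sum to at most one. By induction, every enrolled unshorted provider is active, and Lemma 4.2(a) gives $e^{-\eta_t}/p_i\le1$.

### 4.4 Theoretical Guarantees

Given the past, claimants stay enrolled independently, with the prescribed probabilities $e^{-\eta_t}$. Hence *the targets and enrollment histories of different providers are independent*, although their actual exits may not be. A provider is enrolled with target $m$ in period $t$ of that schedule with probability $\theta Y_me^{A_t}$. It completes that schedule with probability $\theta Y_m$.

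**Lemma 4.3 (Load).** *For every type and period, the expected total shallow claim is at most $80g^2\theta$, and the expected total deep claim is at most $10\theta/T$.*

**Lemma 4.4 (Protection).** *Conditional on its own target and enrollment history, a provider is ever shorted with probability at most $1/4$.*

**Theorem 4.5 (Approximation guarantee).** *In the model of Section 2, there is an efficient randomized policy with a constant contract and ratio $O(M\log^6M)$. The implied constant is absolute.*

Appendix A.5 proves the lemmas, and Appendix A.6 proves the theorem.

## 5 Related Work

The closest work is [11], from which we take the primitives, the logistic exit law, and both objectives in (2). Mladenov et al. [12] and Ben-Porat and Torkan [4] study providers with hard exposure thresholds. For a model with deterministic two-sided departures, Huttenlocher et al. [8] show that myopic matching can be arbitrarily poor and that constant-factor approximation is NP-hard. Our hardness proof likewise exploits competition among providers for traffic. It quantifies the effect for divisible traffic and logistic exit, using the independent-set theorem of Bhangale and Khot [5]. Kiyohara et al. [10] and Kishimoto et al. [9] design retention-aware policies in other participation models. We know of no earlier $o(H)$ ratio for the model of Section 2 with bounded $L$.

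Cygan et al. [6] obtain constant ratios for serving customers whose memoryless departures are exogenous. Guha et al. [7] obtain constant ratios for structured restless bandits. In our setting, survival depends on a bundle of shared resources that must be supplied in every period.

Several ingredients of our algorithm are standard. Imposing coupling constraints only in expectation goes back to [13, 1]. Sampling sparsely and then resolving conflicts follows rounding with alterations [3]. Using extra coins to hold probabilities at prescribed values is familiar from [2]. The parts specific to this problem are the use of exit odds in (5) and the schedules of Section 4.2.

## 6 Conclusion

Under memoryless logistic exit and complete information, the best efficient ratio for dynamic co-design is $M$ up to factors polylogarithmic in $M$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A constant contract attains it. A common retention weight can lose order $H$ however it is tuned. It remains open to close the polylogarithmic gap and to obtain comparable guarantees under cumulative-wealth exit.

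## A Deferred Proofs and Auxiliary Results

In Appendices A.1 and A.2, $\rho$ is uniform and $N=\Lambda_1=|\mathcal U|$. We specify each pair by its score $s_{ui}$ and its *full pay* $\kappa R_{ui}$. We take $\kappa$ so large that every $R_{ui}\le H^{-2}$. A period's welfare is then $\sum_{u,i}\pi_{ui}s_{ui}$ plus a profit term, and the discounted total of the profit terms is at most $1/H$.

### A.1 Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** Let $x=\lceil\ln H\rceil$ and $n=\lceil2xH\rceil$. Type 0 has full pay $1/n$ for everyone. Its score is $1$ for provider 1 and $0$ for the others. Type 1 has full pay $x$ and score $0$ for everyone. By (3), giving both types to provider 1 at $r=1$ yields $\mathcal J_{\rm aux}\ge H/2$.

Under a calibrated policy, provider 1 has the lowest pay in the pool whenever it is active. This is clear if $r=0$. Otherwise, suppose provider $j$ has strictly lower pay. We claim that some holder of type 1 has higher pay than $j$. If provider 1 holds some of type 1, it is such a holder. If not, its pay is at most $r/n$, while the largest holder has pay at least $rx/n$.

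Moving type 1 from that holder to $j$ leaves welfare unchanged. It raises retention at first order, because with zero costs $p_i$ is strictly concave in pay. This contradicts stationarity.

Let $Z_{j,t}=\mathbf 1[j\in\mathcal I_t]/|\mathcal I_t|$, with $0/0=0$. Condition on the history and action in a period where providers $1$ and $j$ are active. If $X$ counts the other survivors, then

$$
\mathbb E[Z_{j,t+1}-Z_{1,t+1}]=(p_j-p_1)\,\mathbb E\frac1{1+X}\ge0.
$$

Since $\sum_jZ_{j,t+1}\le1$, it follows that $Z_{1,t}$ is a supermartingale. Hence

$$
\mathbb P\big(1\in\mathcal I_t,\ |\mathcal I_t|\le2x\big)\le2x/n\le1/H,
$$

and such periods contribute discounted score at most $1$.

When $|\mathcal I_t|>2x$, provider 1 has pay at most $1$, so it exits with probability greater than $1/4$. The expected number of such periods in which it is active is at most $4$. Adding profit gives value at most $6$. ∎

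**Proof of Proposition 3.2.** Take one type and $r_{\min}=1/2$. Provider 1 has score $4/H$ and full pay $\lceil6\ln H\rceil$. Every other provider has score $1$ and full pay $1/2$.

Fix any contract. The other providers have $p_i<2/3$, so they contribute less than $3.1$ to $\mathcal J_{\rm aux}$ per unit of traffic. Provider 1's contribution per unit is nondecreasing in its share. At share one it is at least $4/(1+H^{-2})>3.9$. Thus provider 1 receives all traffic while it is active, and it exits with probability at most $H^{-3}$ per period. The policy's value is at most

$$
4+\frac1H+\sum_{t\ge1}\delta^{t-1}\frac{t-1}{H^3}\le5.
$$

Now consider serving the type with another provider whenever one remains. Each survives every period with probability at least $1/2$. In each period $t\le1+\log_2(n-1)$, at least one therefore remains with probability at least $1-1/e$. Since $\delta^H\ge1/4$, this earns $\Omega(\min\{H,\log n\})$. ∎

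### A.2 Proof of Theorem 3.3

We use the following consequence of [5]. There is a constant $c_1>0$ such that, for every sufficiently large constant $\Delta$, no randomized polynomial-time algorithm approximates maximum independent set in graphs of maximum degree $\Delta$ within a factor $c_1\Delta/\log^2\Delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Part 1: construction.* Set

$$
\Delta=\Big\lfloor\frac M{4\ln M}\Big\rfloor,\qquad a=\lceil2\ln\Delta\rceil+4,\qquad P=\lceil L+\ln H\rceil.
$$

For large $M$ we have $a\Delta\le0.6M\le P$ and $\Delta\le H$.

Given a graph of maximum degree $\Delta$ with independence number $\alpha$, create one provider per vertex, with $\kappa c_i=L$. Each edge is a type with full pay $a$ for either endpoint. Each vertex $i$ also has a type with score $1$ and full pay $P-a\deg(i)$ for provider $i$. All other entries are zero. Finally, add $1/|\mathcal U|$ to every full pay, so that all gross values are positive. This raises any provider's pay by at most one.

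Take $r=1$ and give each member of a maximum independent set its own type and its incident edges. By (3), $\mathrm{OPT}\ge\alpha H/2$.

*Part 2: extracting an independent set.* Under any policy, let $F_t$ be the set of active providers that hold more than half of every incident edge type. This set is independent.

An active provider outside $F_t$ has pay at most $P+1-a/2\le L+\ln(H/\Delta)$. It therefore exits with probability at least $\Delta/(2H)$. So each provider is active and outside $F_t$ for at most $2H/\Delta$ periods in expectation.

Draw $\nu$ independently with $\mathbb P(\nu=t)=\delta^{t-1}/H$, and simulate the policy through period $\nu$. Also compute a greedy independent set $F$, which has size at least $\max\{1,n/(2\Delta)\}$. The policy's value is at most

$$
H\,\mathbb E|F_\nu|+\frac{2nH}\Delta+1\le6H\,\mathbb E\max\{|F_\nu|,|F|\}.
$$

An efficient policy with ratio $\beta$ thus yields, in expected polynomial time, an independent set of expected size at least $\alpha/(12\beta)$. Polynomially many repetitions and a time limit give a bounded-error $O(\beta)$-approximation. Hence $\beta=\Omega(\Delta/\log^2\Delta)=\Omega(M/\log^3M)$. ∎

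### A.3 Proof of Lemma 4.1

*Part 1: value.* Let $\mathrm{OPT}_T$ be the best expected undiscounted welfare over $T$ periods. A policy can ignore providers, so a smaller initial pool never earns more. Splitting time into blocks of length $T$ and using $\delta^T\le1/e$ gives $\mathrm{OPT}\le2\,\mathrm{OPT}_T$.

Take an optimal $T$-period policy, and assign each period to the first band containing its contract. Some band collects expected welfare at least $\mathrm{OPT}/(2g)$. Let step $\tau$ be the $\tau$-th period assigned to that band. Let $\mathcal A_{i,\tau}$ be the event that this period exists and $i$ is active in it. With $\pi_\tau$ the assignment in that period, put

$$
y_{i,\tau}=\mathbb P(\mathcal A_{i,\tau}),\qquad z_{ui,\tau}=\mathbb E[\pi_{ui,\tau}\mathbf 1_{\mathcal A_{i,\tau}}],\qquad f_{ui,\tau}=\mathbb E[\pi_{ui,\tau}\mathbf 1_{\mathcal A_{i,\tau+1}}].
$$

The objective is at least the band's expected welfare. All constraints except the last family are immediate.

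For the last family, let $x=L_i-a_i\cdot\pi_{i,\tau}$. The contract is at most $r^+$, so $p_ie^x\le1-p_i$. Reaching step $\tau+1$ requires surviving step $\tau$. Therefore

$$
\mathbb E[\mathbf 1_{\mathcal A_{i,\tau+1}}e^x]\le\mathbb E[\mathbf 1_{\mathcal A_{i,\tau}}p_ie^x]\le\mathbb E[\mathbf 1_{\mathcal A_{i,\tau}}(1-p_i)]\le y_{i,\tau}-y_{i,\tau+1}.
$$

The constraints follow from $\gamma_j(1+x-j)\le e^x$.

*Part 2: bundles.* Given a feasible solution, let $b=f_{i,\tau}/y_{i,\tau+1}$ and $x=L_i-a_i\cdot b$.

If $x<-\ln T$, scale $b$ down until $x=-\ln T$. Then $\ell_i(b)\le1/T$.

Otherwise, use the constraint with $j=\lfloor x\rfloor\in[-D,D]$. Since $\gamma_j(1+x-j)\ge e^x/3$, it gives $e^x\le3(y_{i,\tau}/y_{i,\tau+1}-1)$. The inequality $1+3q\le(1+q)^3$ for $q\ge0$ now gives the hazard bound in (6).

In both cases $a_i\cdot b\le L_i+\ln T\le D$. ∎

### A.4 Proof of Lemma 4.2

By convexity and (6), every interval $J=[\tau_1,\tau_2]$ of steps below $2^m$ satisfies

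$$
\ell(b_J)\le\frac{3(\lambda_{\tau_1-1}-\lambda_{\tau_2})}{|J|}+\frac1T. \tag{9}
$$

*Part (a).* Losing $q\ge0$ units of pay multiplies the hazard by at most $e^q$, by Bernoulli's inequality. Since $a\cdot B'\le D$, (4) shows that using $r$ in place of $r^+$ loses at most one further unit. The actual hazard is thus at most $e^{\xi_t+1}\ell(B_t)$. In a deep epoch this is at most $\eta_t$, because $e^2<8$.

Consider a shallow epoch $k'$ of level $l$. The steps of $J_{k'}$ and the step just before it have depths in $[2^l,2^{l+1})$. So (9) gives $\ell(b_{J_{k'}})\le13g\,2^{l-k'}$. Every epoch averaged in $B_t$ has level $l$ and index $k'\ge k+d/2$. By convexity,

$$
e^{\xi_t+1}\ell(B_t)\le13e^2g\,2^{\,l-k-d/2}e^{d/8}\le100g\,2^{\,l-k-d/4}=\eta_t.
$$

*Part (b).* We first show that $A_t\le\lambda_\tau/5$ for every source $\tau$ of $B_t$.

A shallow epoch with parameters $(l,d)$ has total planned hazard $100g\,2^{l-d/4}/C$. Each pair $(l,d)$ occurs at most once in a schedule, and $\sum_{d\ge0}2^{-d/4}<7$. The epochs of level at most $l$ therefore have total planned hazard at most

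$$
1400g\,2^l/C\le2^l/8. \tag{10}
$$

If $t$ is shallow with level $l$, all its sources have depth at least $2^l$, so (10) suffices.

Suppose $t$ is deep, and let $\lambda\ge2^g$ be the depth of the last step of $J^t$. Every source has depth at least $\lambda$. There are three contributions to $A_t$.

- Period $t$ contributes at most $8(L+\ln2)\le8(D-1)$.
- Later deep periods use disjoint intervals after $J^t$. By (9), they contribute at most $8(6\lambda/C+1)$.
- Shallow periods contribute at most $2^{g-1}/8$, by (10).

Hence $A_t\le8D+48\lambda/C+\lambda/16\le\lambda/5$, using $\lambda\ge128D$.

In both cases $e^{A_t}\le2^{\lambda_\tau/3}$, so

$$
Y_me^{A_t}\le2^{1/3}\,y_{\tau+1}\,(Y_m/y_{\tau+1})^{2/3}.
$$

This implies (8), with a spare factor $(Y_m/y_{\tau+1})^{1/6}=2^{-(\lambda_\tau-1)/6}$. In a deep epoch, that factor is at most $2^{-D}\le1/T$. ∎

### A.5 Proofs of Lemmas 4.3 and 4.4

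**Proof of Lemma 4.3.** Fix a provider $i$, a period $t\in Q_k$, and a step $\tau$. Sum over the targets for which $\tau$ is a source of $B_t$. By (6), (7), and (8),

$$
\sum_m\theta Y_me^{A_t}\,b_{ui,\tau}\le10\theta f_{ui,\tau}. \tag{11}
$$

In a shallow claim, a source $\tau\in P_{k'}$ has $k'\ge k$. Its coefficient is at most

$$
\frac1{\lfloor d/2\rfloor+1}\cdot\frac{4g}{2^{k'}}\le\frac{8g}{(1+k'-k)\,2^{k'}}.
$$

The right side does not depend on the provider or the target. Multiply (11) by it, sum over providers and steps, and use $\sum_if_{ui,\tau}\le1$ and $|P_{k'}|=2^{k'}$. The expected total shallow claim is at most

$$
80g\theta\sum_{k'=k}^{K-1}\frac1{1+k'-k}\le80g^2\theta.
$$

For deep claims, the right side of (11) can be divided by $T$. The interval $J^t$ is the same for all providers and targets. Averaging over it and summing over providers gives $10\theta/T$. ∎

**Proof of Lemma 4.4.** Fix provider $i$. By independence, the conditioning does not change the law of the other providers' claims.

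The provider's own claim on a type is at most one, and $1/(1+q)\ge1-q$. So the fraction lost by a deep claim is at most the others' total deep claim. The fraction lost by a shallow claim is at most the others' total deep and shallow claim.

In a deep period, Lemma 4.3 and $a_i\cdot B_t\le D$ bound the expected lost pay by $10\theta D/T$. By Markov's inequality and a union bound over at most $T$ periods, the probability of being shorted in a deep period is at most $10\theta D$.

Now consider a shallow epoch of provider $i$. Within an epoch, the others' shallow claims can only decrease. Bound them by their total in the epoch's first period, and bound the deep claims by their sum over all periods. The *largest* loss of pay during the epoch then has expectation at most $90g^2\theta D$. The probability that it exceeds the tolerance is at most $90g^2\theta D/(1+d/8)$.

There are $g$ levels, each pair $(l,d)$ occurs at most once, and $\sum_{d=0}^{K-1}(1+d/8)^{-1}\le8g$. The total probability of being shorted is therefore at most $10\theta D+720g^4\theta D\le1/4$. ∎

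### A.6 Proof of Theorem 4.5

For $D>H$, use the myopic policy. Otherwise use Algorithm 1. Map each step $\tau$ to the period $t(\tau)=\max\{1,\lfloor\tau/(2C)\rfloor\}$. We show that

$$
\mathbb E\,\mathcal W_{t(\tau)}\ge\theta V_\tau/16. \tag{12}
$$

*Part 1: steps $\tau<2C$.* All providers are active in period 1, and the expected total claim on each type is at most $1/2$. Unclaimed traffic goes to the best provider. By (4),

$$
\mathbb E\,\mathcal W_1\ge\tfrac12\sum_u\max_iv_{ui}(r)\ge V_\tau/4.
$$

*Part 2: steps $\tau\ge2C$.* Write $t=t(\tau)$, and let $2^{m'}$ be the largest power of two not exceeding $\tau$. Then $2^{m'}\ge Ct$. Fix a type $u$.

Every provider $i$ with $z_{ui,\tau}>0$ has a target $m\ge m'$ with

$$
Y_m\ge Y_{m'}/2\ge y_{i,\tau}/2\ge z_{ui,\tau}/2.
$$

It enrolls with that target and completes the schedule with probability $\theta Y_m$. For the analysis only, thin this event by an independent coin to an event $\mathcal E_i$ of probability exactly $\theta z_{ui,\tau}/2$. These events are independent across providers.

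Conditional on $\mathcal E_i$, we have three bounds.

- Provider $i$ is shorted with probability at most $1/4$, by Lemma 4.4.
- The others' claims on $u$ in period $t$ exceed $1/2$ with probability at most $180g^2\theta$, by Lemma 4.3.
- Some other $\mathcal E_j$ occurs with probability at most $\theta/2$.

Let $\mathcal E_i'$ be the event that $\mathcal E_i$ occurs and none of these three does. Then $\mathbb P(\mathcal E_i')\ge\theta z_{ui,\tau}/4$, and the events $\mathcal E_i'$ are disjoint.

On $\mathcal E_i'$, provider $i$ is active in period $t$. At least half of type $u$ goes to $i$ or to the best active provider. By (4), the type yields welfare at least $v_{ui}(r^-)/4$. Summing over $i$ and $u$ proves (12).

*Part 3: summation.* At most $4C$ steps map to any period. Also $t(\tau)\le H$, so $\delta^{t(\tau)-1}\ge1/4$. By (12) and Lemma 4.1, the policy's value is at least

$$
\frac\theta{256C}\sum_\tau V_\tau\ge\frac{\theta\,\mathrm{OPT}}{512Cg}=\Omega\Big(\frac{\mathrm{OPT}}{Dg^6}\Big).
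$$

Here $D=M$ and $g=O(\log M)$.

*Part 4: running time.* Since $D\le H$, program (5) has size polynomial in the input size and $H$. Targets, levels, claims, and grants require only rational arithmetic. The only irrational quantities used are the coin probabilities. Computing them to polynomially many bits changes the law of the first $T$ periods by an exponentially small amount in total variation. No period yields more than $\mathrm{OPT}$, so the ratio is preserved up to a constant. ∎
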